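# A Short Proof of the Bernstein–von Mises Theorem for the Bayesian Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives an elementary proof of the Bernstein–von Mises (BvM) theorem for the Bayesian empirical likelihood (BEL), Theorem 5.1 of Sueishi (2024). The setting is a random sample from a correctly specified, possibly overidentified moment restriction model. We assume local smoothness, moment and rank conditions, a separation condition, and a proper prior density that is continuous and positive at the true value. All of these follow from the assumptions of the original theorem, and the conclusion is the same. The proof rests on a finite-sample inequality that places the log empirical likelihood ratio between two explicit multiples of a quadratic form. This inequality supplies both the pointwise approximation of the posterior kernel and an integrable bound, so dominated convergence finishes the argument. The Lagrange multiplier is never bounded, expanded, or differentiated.

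Keywords: Bayesian empirical likelihood; Bernstein–von Mises theorem; Duality; Moment restriction model

## 1 Introduction

A model defined by moment restrictions $\mathbb{E}[m_\theta(X)]=0$ provides no likelihood to insert in the Bayes rule. The Bayesian empirical likelihood (BEL) of Owen (2001) and Lazar (2003) inserts the empirical likelihood (EL) of Qin and Lawless (1994) instead. Its large sample justification is a Bernstein–von Mises (BvM) theorem. Under regularity conditions, Theorem 5.1 of Sueishi (2024) shows that the BEL posterior is close in total variation to a normal distribution with the efficient center and variance.

Existing proofs of such results typically begin with a quadratic expansion of the log EL that holds uniformly in the parameter. Chernozhukov and Hong (2003) derived the normal limit for general criterion functions that admit such an expansion and applied their theory to the EL. Yang and He (2012) treated quantile regression, and Zhong and Ghosh (2016) obtained the limit from higher-order expansions. Sueishi (2024) combined a uniform expansion with a separate proof of posterior concentration. Ng et al. (2025) compared the posterior with its Laplace approximation. The expansion is laborious because the EL depends on the parameter through an implicitly defined Lagrange multiplier.

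This note shows that no uniform expansion is needed. The log EL is the value of an optimization problem. A trial multiplier bounds this value from one side, and a set of trial weights bounds it from the other. With explicit choices, the two bounds agree asymptotically at each value of the local parameter. One of them also remains useful throughout a fixed neighborhood of the true value, where it gives an integrable bound for the posterior kernel. The only limit theorems then required are the ordinary law of large numbers and dominated convergence.

The ingredients have precedents. Hjort et al. (2009) compared the dual EL problem with its quadratic approximation, and Peng and Schick (2013, Section 5) gave deterministic error bounds for this comparison. Newey and Smith (2004) used a trial multiplier in their consistency proof. Our trial weights are, up to normalization, those of the Euclidean likelihood (Owen 2001; see also Back and Brown 1993). Our trial multiplier is a damped Newton step, and the resulting inequality resembles the classical bounds for self-concordant functions (Nesterov 2004, Section 4.1), a theory that Owen (2013) applied to EL computation. The contribution here is to put these ideas in a form from which the BvM theorem follows directly.

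Our subject is Theorem 5.1 of Sueishi (2024), the result on which both of that paper's justifications of the BEL rest. That paper also contains a convolution theorem and a BvM theorem for a different posterior built from a nonparametric prior (its Theorems 4.1 and 6.1). We neither use nor reprove those two results.

Section 2 fixes the notation, and Section 3 describes the idea. Section 4 states the results and compares the argument with earlier ones. Section 5 offers closing remarks. Complete proofs are in the Appendix.

## 2 Model

The observations $X_1,\dots,X_n$ are independent with common distribution $P$ on $(\mathcal{X},\mathcal{A})$. The parameter space $\Theta\subset\mathbb{R}^p$ is a Borel set, and $m:\mathcal{X}\times\Theta\to\mathbb{R}^l$ is measurable, with $l\ge p$. The true value $\theta_0$ lies in the interior of $\Theta$ and is the only solution of $\mathbb{E}[m_\theta(X)]=0$. Throughout, the prior has a probability density $\pi_\Theta$ that is continuous and positive at $\theta_0$.

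We write $\mathbb{P}_nf=n^{-1}\sum_{i=1}^n f(X_i)$ and $\nabla m_\theta=\partial m_\theta/\partial\theta'$. Vectors carry the Euclidean norm and matrices the operator norm.

The negative log EL ratio is

$$
L_n(\theta)=\sup_{\lambda}\sum_{i=1}^n\log\bigl(1+\lambda'm_\theta(X_i)\bigr)\in[0,\infty]. \tag{2.1}
$$

Here and below, $\lambda$ ranges over the *admissible* vectors, meaning those for which every logarithm has a positive argument. Rational $\lambda$ suffice, so $L_n$ is jointly measurable in $\theta$ and the data. The BEL posterior is

$$
\Pi_n^{EL}(\theta\in B\mid X_1,\dots,X_n)=\frac{\int_B e^{-L_n(\theta)}\pi_\Theta(\theta)\,d\theta}{\int_\Theta e^{-L_n(\theta)}\pi_\Theta(\theta)\,d\theta}. \tag{2.2}
$$

This is the posterior (5.1) of Sueishi (2024). If some $\lambda$ makes all $\lambda'm_\theta(X_i)$ nonnegative and one of them positive, then $L_n(\theta)=\infty$. In that case no positive weights satisfy the moment restrictions, and the EL is zero. Otherwise the admissible vectors in the span of the $m_\theta(X_i)$ form a bounded set, at whose boundary the objective tends to $-\infty$. A maximizer $\hat\lambda_n(\theta)$ then exists, and $e^{-L_n(\theta)}=\prod_i(1+\hat\lambda_n(\theta)'m_\theta(X_i))^{-1}$.

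To describe the limit, let

$$
G=\mathbb{E}[\nabla m_{\theta_0}(X)],\qquad \Omega=\mathbb{E}[m_{\theta_0}(X)m_{\theta_0}(X)'],\qquad Z_n=\sqrt n\,\mathbb{P}_nm_{\theta_0},
$$

and

$$
I_0=G'\Omega^{-1}G,\qquad \Delta_n=-I_0^{-1}G'\Omega^{-1}Z_n .
$$

These are the $I_{\theta_0,\eta_0}$ and $\Delta_n$ of Sueishi (2024), whose score function is $\dot\ell_{\theta_0,\eta_0}=-G'\Omega^{-1}m_{\theta_0}$.

## 3 Overview

We first describe the argument informally. Put $\theta_n(h)=\theta_0+h/\sqrt n$. The posterior density of $h=\sqrt n(\theta-\theta_0)$ is proportional to the kernel $e^{-L_n(\theta_n(h))}\pi_\Theta(\theta_n(h))$. We compare $L_n$ with the continuous updating GMM criterion

$$
q=n(\mathbb{P}_nm_\theta)'(\mathbb{P}_nm_\theta m_\theta')^{-1}(\mathbb{P}_nm_\theta).
$$

Regress the constant 1 on $m_\theta(X_i)$, and let $u$ be the largest absolute fitted value. The regression coefficient, divided by $1+u$, is always admissible in (2.1). It gives $2L_n\ge q/(1+u)$. The residuals are orthogonal to the regressors, so when $u<1$ they are positive weights that satisfy the moment restrictions. They give $2L_n\le q/(1-u)$.

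For fixed $h$, the number $u$ tends to zero in probability, and the kernel is approximately normal. When $\|h\|$ is as large as a small multiple of $\sqrt n$, the number $u$ need not be small. However, $q$ grows quadratically in $\|h\|$ while $u$ grows at most linearly. Hence $L_n$ grows at least linearly, which is enough for dominated convergence.

## 4 Bayesian Empirical Likelihood

The inequality just described holds for arbitrary vectors.

**Lemma 4.1**

*Let $y_1,\dots,y_n\in\mathbb{R}^l$ be such that $V=\sum_iy_iy_i'$ is nonsingular. Define*

$$
s=\sum_iy_i,\qquad q=s'V^{-1}s,\qquad u=\max_i|s'V^{-1}y_i|,\qquad L=\sup_\lambda\sum_i\log(1+\lambda'y_i).
$$

*Then*

$$
L\ge\frac{q}{2(1+u)},\qquad\text{and, if } u<1,\qquad L\le\frac{q}{2(1-u)}. \tag{4.1}
$$

Let $\mathcal{N}\subset\Theta$ be a closed ball of positive radius centered at $\theta_0$. We impose one local and one global assumption.

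**Assumption 4.1**

*(i) For every $x$, the map $\theta\mapsto m_\theta(x)$ is continuously differentiable on $\mathcal{N}$.*

*(ii) $\mathbb{E}[\sup_{\theta\in\mathcal{N}}\|m_\theta(X)\|^2]<\infty$ and $\mathbb{E}[\sup_{\theta\in\mathcal{N}}\|\nabla m_\theta(X)\|]<\infty$.*

*(iii) $\Omega$ is positive definite and $G$ has rank $p$.*

**Assumption 4.2**

*For every $\delta>0$, $\;n^{p/2}\sup_{\theta\in\Theta:\|\theta-\theta_0\|>\delta}e^{-L_n(\theta)}\xrightarrow{P}0$.*

An empty supremum is zero here, and outer probability is understood if the supremum is not measurable.

Both assumptions follow from Assumptions 5.1 and 5.2 of Sueishi (2024). Assumption 5.1 there gives (i), gives (ii) with a third moment in place of the second, and gives the positive definiteness of $\Omega$. Assumption 5.2 (iii) is the rank condition. Assumption 5.2 (i) provides, for every $\delta>0$, an $\epsilon>0$ such that

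$$
\Pr\Bigl(\inf_{\|\theta-\theta_0\|>\delta}\{L_n(\theta)-L_n(\theta_0)\}\ge n\epsilon\Bigr)\to1 .
$$

Since $L_n(\theta_0)\ge0$, the quantity in Assumption 4.2 is at most $n^{p/2}e^{-n\epsilon}$ on this event. The next theorem therefore contains Theorem 5.1 of Sueishi (2024).

**Theorem 4.1**

*In the setting of Section 2, let Assumptions 4.1 and 4.2 hold. Then the denominator of (2.2) is positive with probability tending to one, and*

$$
\sup_B\Bigl|\Pi_n^{EL}\bigl(\sqrt n(\theta-\theta_0)\in B\mid X_1,\dots,X_n\bigr)-N_{\Delta_n,I_0^{-1}}(B)\Bigr|\xrightarrow{P}0,
$$

*where $B$ ranges over the Borel subsets of $\mathbb{R}^p$.*

**Remark 4.1**

Assumption 5.2 (ii) of Sueishi (2024) is not used. It requires the supremum of $\|m_\theta(X)/(1+\lambda'm_\theta(X))\|^2$ over $(\theta,\lambda)$ near $(\theta_0,0)$ to be integrable. The denominator vanishes at $\lambda=-m_\theta(X)/\|m_\theta(X)\|^2$, so the requirement forces $m_\theta(X)$ to be almost surely bounded for $\theta$ near $\theta_0$. Theorem 4.1 allows unbounded moment functions.

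The following proposition is not needed for the theorem. It shows that Assumption 4.2 holds under familiar conditions from the GMM literature, again without boundedness.

**Proposition 4.1**

*In the setting of Section 2, let $\Theta$ be compact, let $\theta\mapsto m_\theta(x)$ be continuous on $\Theta$ for every $x$, and let $\mathbb{E}[\sup_{\theta\in\Theta}\|m_\theta(X)\|^2]<\infty$. Then Assumption 4.2 holds.*

The original proof of the BvM theorem has three stages. Lemma A.1 of Sueishi (2024) obtains a uniform rate and a linear expansion for $\hat\lambda_n(\theta)$ by adapting earlier EL arguments. Lemma A.2 proves $n^{-1/2}$ posterior concentration. It differentiates $\hat\lambda_n(\theta)$ by the implicit function theorem, applies a uniform law of large numbers to the derivative, and adapts a bound of Chib et al. (2018) for the normalizing constant. The conclusion is then drawn from the proof of Theorem 2.1 of Kleijn and van der Vaart (2012). In our proof, two applications of (4.1) replace the first two stages, and dominated convergence replaces the third.

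Dominated convergence is itself a classical route to BvM theorems, and concise general versions are available. However, they leave the analysis of the EL to be done. Theorem 4 of Miller (2021) assumes a quadratic representation with a uniformly cubic remainder. Theorem 1 of Chernozhukov and Hong (2003) also takes a uniform expansion as a hypothesis. Brunel (2026) obtains a linear lower bound like ours from convexity of the criterion in $\theta$, which $L_n$ need not have. The lower bound in (4.1) can do this work because it holds for every value of $u$, including where the quadratic approximation fails.

## 5 Conclusion

Under Assumptions 4.1 and 4.2, the BvM theorem for the BEL reduces to a two-sided inequality for the log EL and elementary facts about sample moments. The argument needs no preliminary estimator, no analysis of the Lagrange multiplier, and no separate posterior concentration result. It recovers Theorem 5.1 of Sueishi (2024) in full, while removing its Assumption 5.2 (ii) and weakening its moment and separation conditions.

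## A Appendix

**Proof of Lemma 4.1** For $0\le a<1$ and $x\ge-a$, we have the standard bound

$$
\log(1+x)=x-x^2\int_0^1\frac{t}{1+tx}\,dt\ \ge\ x-\frac{x^2}{2(1-a)}. \tag{A.1}
$$

Put $u_i=s'V^{-1}y_i$. The definitions of $s$ and $V$ give

$$
\sum_iu_i=\sum_iu_i^2=q,\qquad \sum_i(1-u_i)y_i=0. \tag{A.2}
$$

For the lower bound, take $\lambda=V^{-1}s/(1+u)$. Then $\lambda'y_i=u_i/(1+u)\ge-a$ with $a=u/(1+u)<1$. By (A.1) and (A.2),

$$
L\ge\frac{q}{1+u}-\frac{q}{(1+u)^2}\cdot\frac{1+u}{2}=\frac{q}{2(1+u)}.
$$

For the upper bound, let $u<1$ and let $\lambda$ be admissible. The inequality $\log z\le z-1$ and (A.2) give

$$
\sum_i\log(1+\lambda'y_i)+\sum_i\log(1-u_i)\le\sum_i\bigl\{(1-u_i)(1+\lambda'y_i)-1\bigr\}=-q .
$$

By (A.1) with $a=u$, the second sum on the left is at least $-q-q/\{2(1-u)\}$. Hence the first sum is at most $q/\{2(1-u)\}$. □

**Proof of Theorem 4.1** Replacing $m_\theta$ by $\Omega^{-1/2}m_\theta$ preserves the assumptions and changes none of $L_n$, $I_0$, and $\Delta_n$. We may therefore take $\Omega$ to be the identity matrix. We apply Lemma 4.1 to $y_i=m_{\theta_n(h)}(X_i)/\sqrt n$, for which $L=L_n(\theta_n(h))$. The quantities $s$, $V$, $q$, and $u$ then depend on $n$ and $h$.

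*Step 1: Sample moments.* Let $F=\sup_{\theta\in\mathcal{N}}\|m_\theta\|$ and $b_n=\max_iF(X_i)/\sqrt n$. For every $\epsilon>0$,

$$
\Pr(b_n>\epsilon)\le n\Pr\bigl(F(X)>\epsilon\sqrt n\bigr)\le\epsilon^{-2}\,\mathbb{E}\bigl[F(X)^2\,1\{F(X)>\epsilon\sqrt n\}\bigr]\to0. \tag{A.3}
$$

For $r>0$ not exceeding the radius of $\mathcal{N}$, define

$$
\begin{aligned}
\omega_r&=\sup_{\|\theta-\theta_0\|\le r}\bigl(\|\nabla m_\theta-\nabla m_{\theta_0}\|+\|m_\theta m_\theta'-m_{\theta_0}m_{\theta_0}'\|\bigr),\\
\rho_n(r)&=\|\mathbb{P}_n\nabla m_{\theta_0}-G\|+\|\mathbb{P}_nm_{\theta_0}m_{\theta_0}'-\Omega\|+\mathbb{P}_n\omega_r .
\end{aligned}
$$

The law of large numbers gives $\rho_n(r)\xrightarrow{P}\mathbb{E}[\omega_r(X)]$. This limit tends to zero as $r\downarrow0$, by Assumption 4.1 (i)–(ii) and dominated convergence. Since $s-Z_n=\int_0^1(\mathbb{P}_n\nabla m_{\theta_n(th)})h\,dt$, we have

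$$
\|s-Z_n-Gh\|\le\rho_n(r)\|h\|,\qquad\|V-\Omega\|\le\rho_n(r)\qquad\text{for all }\|h\|\le r\sqrt n. \tag{A.4}
$$

Also $\mathbb{E}\|Z_n\|^2=l$, so $Z_n=O_P(1)$.

*Step 2: Pointwise approximation.* Fix $h$. As $r$ can be arbitrarily small, (A.4) yields $s=Z_n+Gh+o_P(1)$ and $V=\Omega+o_P(1)$. Hence $q=\|Z_n+Gh\|^2+o_P(1)=O_P(1)$ and $u\le\|V^{-1}s\|\,b_n=o_P(1)$. The two bounds in (4.1) give

$$
L_n(\theta_n(h))=\tfrac12\|Z_n+Gh\|^2+o_P(1). \tag{A.5}
$$

*Step 3: Linear lower bound.* By the rank condition, there is $c\in(0,1/2]$ such that $\|Gh\|\ge2c\|h\|$ for all $h$. Choose $\delta>0$, not exceeding the radius of $\mathcal{N}$, such that $\mathbb{E}[\omega_\delta(X)]<c$ and $\pi_\Theta(\theta)\le2\pi_\Theta(\theta_0)$ for $\|\theta-\theta_0\|\le\delta$. By Step 1, the event $A_n=\{\rho_n(\delta)\le c,\ b_n\le1/2\}$ has probability tending to one.

On $A_n$, for all $\|h\|\le\delta\sqrt n$, (A.4) shows that $\|s\|\ge c\|h\|-\|Z_n\|$ and that the eigenvalues of $V$ lie in $[1/2,3/2]$. Thus $q\ge\frac23\|s\|^2$ and $u\le2\|s\|b_n\le\|s\|$. The lower bound in (4.1) gives

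$$
L_n(\theta_n(h))\ge\frac{\|s\|^2}{3(1+\|s\|)}\ge\frac{\|s\|-1}{3}\ge\frac{c\|h\|-\|Z_n\|-1}{3}. \tag{A.6}
$$

*Step 4: Integration.* Define

$$
f_n(h)=\pi_\Theta(\theta_n(h))\,e^{-L_n(\theta_n(h))},\qquad g_n(h)=\pi_\Theta(\theta_0)\,e^{-\|Z_n+Gh\|^2/2},
$$

with $f_n(h)=0$ if $\theta_n(h)\notin\Theta$. Let $\tilde f_n(h)=f_n(h)1\{\|h\|\le\delta\sqrt n\}$. By (A.5) and the continuity of the prior density at $\theta_0$, we have $\tilde f_n(h)-g_n(h)\xrightarrow{P}0$ for each $h$.

Fix $K>0$ and let $E_n=A_n\cap\{\|Z_n\|\le K\}$. On $E_n$, both $\tilde f_n$ and $g_n$ lie between zero and the nonrandom integrable function

$$
D(h)=2\pi_\Theta(\theta_0)\,e^{(K+1-c\|h\|)/3}.
$$

For $\tilde f_n$ this follows from (A.6), and for $g_n$ it follows from $t^2/2\ge(t-1)/3$. Therefore $\mathbb{E}[1_{E_n}|\tilde f_n(h)-g_n(h)|]$ is at most $D(h)$, and it tends to zero for each $h$ by bounded convergence. Fubini's theorem and dominated convergence give

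$$
\mathbb{E}\Bigl[1_{E_n}\int|\tilde f_n-g_n|\,dh\Bigr]\to0 .
$$

Since $\limsup_n\Pr(E_n^c)\le l/K^2$ and $K$ is arbitrary, $\int|\tilde f_n-g_n|\,dh\xrightarrow{P}0$. Moreover, because the prior has total mass one, Assumption 4.2 gives

$$
\int|f_n-\tilde f_n|\,dh=n^{p/2}\int_{\theta\in\Theta:\|\theta-\theta_0\|>\delta}e^{-L_n(\theta)}\pi_\Theta(\theta)\,d\theta\xrightarrow{P}0 .
$$

Hence $\int|f_n-g_n|\,dh\xrightarrow{P}0$.

It remains to normalize. Completing the square gives

$$
\|Z_n+Gh\|^2=(h-\Delta_n)'I_0(h-\Delta_n)+\|Z_n\|^2-\Delta_n'I_0\Delta_n .
$$

Thus $g_n/\int g_n$ is the density of $N_{\Delta_n,I_0^{-1}}$, and $\int g_n\ge Ce^{-\|Z_n\|^2/2}$ for a constant $C>0$. It follows that $R_n=\int|f_n-g_n|\big/\int g_n\xrightarrow{P}0$. On the event $R_n<1$, we have $0<\int f_n<\infty$ and

$$
\int\left|\frac{f_n}{\int f_n}-\frac{g_n}{\int g_n}\right|dh\le\frac{\bigl|\int g_n-\int f_n\bigr|+\int|f_n-g_n|}{\int g_n}\le2R_n .
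$$

Since $f_n/\int f_n$ is the posterior density of $\sqrt n(\theta-\theta_0)$, the theorem follows. □

**Proof of Proposition 4.1** We use Lemma 2.4 of Newey and McFadden (1994). It states that, for i.i.d. data, if $\Theta$ is compact and $m_\theta$ is continuous in $\theta$ with an integrable envelope, then $\theta\mapsto\mathbb{E}[m_\theta(X)]$ is continuous and $\sup_{\theta\in\Theta}\|\mathbb{P}_nm_\theta-\mathbb{E}[m_\theta(X)]\|\xrightarrow{P}0$.

Fix $\delta>0$, and put $\bar F=\sup_{\theta\in\Theta}\|m_\theta\|$, $y_i=m_\theta(X_i)/\sqrt n$, and $s=\sum_iy_i$. Because $\theta_0$ is the only zero of $\mathbb{E}[m_\theta(X)]$, there is $\kappa>0$ such that, with probability tending to one, $\|s\|\ge\kappa\sqrt n$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge\delta$. By (A.3) applied to $\bar F$, we also have $\max_i\bar F(X_i)/\sqrt n\le1/2$ with probability tending to one.

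On these events, the choice $\lambda=s/\|s\|$ and (A.1) with $a=1/2$ give, for all such $\theta$,

$$
L_n(\theta)\ge\sum_i\log(1+\lambda'y_i)\ge\|s\|-\sum_i\|y_i\|^2\ge\kappa\sqrt n-\mathbb{P}_n\bar F^2 .
$$

Since $\mathbb{P}_n\bar F^2=O_P(1)$ and $n^{p/2}e^{-\kappa\sqrt n}\to0$, Assumption 4.2 holds. □
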